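# Consistent Reconstruction: Rejection Moments and Noise Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** A consistent estimate of a signal in $\mathbb R^d$ agrees with $N$ noisy linear measurements, but the next measurement may contradict it. We study the largest probability $R_N$ of such a contradiction over all consistent estimates, for i.i.d. measurements with bounded noise. For every noise distribution, all $N\ge d\ge4$ and all $p\ge1$, we determine the supremum of $\mathbb E[R_N^p]^{1/p}$ over sampling distributions, up to absolute constants. It is $\min\{1,(d\ln\Lambda+p)/N\}$, where $\Lambda$ is an explicit one-dimensional index of the noise at scale $d/N$. The logarithm stays bounded exactly when the tails of the noise at the two ends of the noise interval are doubling and comparable. For symmetric noise, multiplying the sampling vectors by independent Pareto amplitudes always makes it bounded.

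**Keywords** Consistent reconstruction • Estimation with bounded noise • Random coverings • Epsilon-nets

## 1 Introduction

Suppose that a signal $x\in\mathbb R^d$ is observed through

$$q_n=\langle x,\varphi_n\rangle+\epsilon_n,\qquad 1\le n\le N.$$

The pairs $(\varphi_n,\epsilon_n)$ are independent copies of $(\varphi,\epsilon)$, where the sampling vector $\varphi\in\mathbb R^d$ and the noise $\epsilon\in[-\delta,\delta]$ are independent. The bound $\delta>0$ is known. Consistent reconstruction returns any $\widetilde x$ with $|\langle\widetilde x,\varphi_n\rangle-q_n|\le\delta$ for all $n$. The possible errors $\widetilde x-x$ form the polyhedron

$$P_N=\{u\in\mathbb R^d:\ |\langle u,\varphi_n\rangle-\epsilon_n|\le\delta,\ \ 1\le n\le N\}.$$

For uniform noise and admissible sampling distributions, Lee, Powell and Whitehouse [9] showed that $W_N=\sup\{\|u\|:u\in P_N\}$ satisfies $\mathbb E[W_N^p]=O(N^{-p})$. Their proof covers a sphere by random caps. Covering a whole sphere by small equal caps costs a logarithmic factor more than covering one point [3], yet no factor $\ln N$ occurs in [9]. We ask which property of the noise accounts for this, and how large the factor is for other noise distributions.

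### 1.1 Worst case rejection probability

A measurement *rejects* $u$ if $|\langle u,\varphi\rangle-\epsilon|>\delta$. Define

$$\rho(u)=\Pr\big[\,|\langle u,\varphi\rangle-\epsilon|>\delta\,\big],\qquad R_N=\sup\{\rho(u):u\in P_N\}.$$

Thus $R_N$ is the probability that a fresh measurement contradicts the worst consistent estimate. We use completed probability spaces, so that $R_N$ is measurable.

For a unit vector $z$, the number $\rho(\lambda z)$ is the probability that the bi-cap $B_n(\lambda)$ of [9] covers $z$. A fixed $u$ lies in $P_N$ with probability $(1-\rho(u))^N$, so $NR_N$ measures the cost of rejecting all points at once. For uniform noise, $\rho(u)=\mathbb E\min\{1,|\langle u,\varphi\rangle|/2\delta\}$ is a truncated prediction error.

### 1.2 Background

The Euclidean error was studied in [12], [9] and [14] under conditions on the sampling distribution. In [9] one writes $\varphi=a\psi$, with an amplitude $a$ independent of a unit vector $\psi$. The direction $\psi$ is called admissible if, for some $\alpha\ge1$ and $0<s\le1$,

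$$\Pr[\,|\langle z,\psi\rangle|\le t\,]\le\alpha t^s\qquad\text{for all } z\in\mathbb S^{d-1},\ 0\le t\le1. \tag{1}$$

For $R_N$, the epsilon-net theorem [5] gives $\mathbb E[R_N]\le C(d/N)\ln(2N/d)$ for all distributions and all $N\ge d$. The logarithm can be replaced by that of Alexander's capacity [4], and there are related bounds in terms of local packing numbers [1, 8]. These quantities depend on the $d$-dimensional distribution and must themselves be estimated. Already for uniform noise and sampling from an orthonormal basis, the capacity bound loses a factor $\ln d$ when $N\ge d^2$.

Hayakawa, Lyons and Oberhauser [6] proved that the convex hull of $N$ i.i.d. symmetric random vectors contains, with high probability, a fixed multiple of the Tukey depth region of level $Cd/N$. For symmetric noise, the polar statement places $P_N$ in a dilate of the convex hull of a sublevel set of $\rho$. This is well suited to $W_N$. It does not determine $R_N$, since both dilating and taking convex hulls can greatly increase $\rho$.

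For one-sided Gaussian constraints with a fixed margin, Montanari, Zhong and Zhou [10] found the feasibility threshold in an iterated limit. In the present normalization their threshold contains a factor $\ln\ln(N/d)$.

### 1.3 Overview and main results

Our bounds use the following quantity.

**Definition 1** Let $f:\mathbb R^k\to[0,1]$ and $\eta>0$. The *dilation index* $\Lambda_f(\eta)$ is the least integer $m\ge2$ such that

$$f(\theta u)+\eta\le m\,(f(u)+\eta)\qquad\text{for all }u\in\mathbb R^k,\quad -\tfrac1m\le\theta\le1+\tfrac1m. \tag{2}$$

One always has $\Lambda_f(\eta)\le2+1/\eta$. Write $F_0(t)=\Pr[\,|t-\epsilon|>\delta\,]$ for $t\in\mathbb R$. There are two main results.

1. For arbitrary sampling and noise distributions, $\mathbb E[R_N^p]^{1/p}\lesssim(d\ln\Lambda_\rho(d/N)+p)/N$ for all $p\ge1$.
2. For every noise distribution, $N\ge d\ge4$ and $p\ge1$,
$$\sup_\varphi\ \mathbb E[R_N^p]^{1/p}\asymp\min\Big\{1,\ \frac{d\ln\Lambda_{F_0}(d/N)+p}{N}\Big\}.$$
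A corresponding formula holds when the law of a positive amplitude is prescribed and only the law of the direction varies.

All implied constants here are absolute. The factor $\ln\Lambda_{F_0}(d/N)$ is bounded for uniform and triangular noise. It has order $\ln\ln(N/d)$ for the standard smooth bump density, and order $\ln(N/d)$ for a linear ramp density. The lower bound concerns the worst sampling distribution, and a particular distribution can do better.

Section 2 proves the first result, Theorem 1. Section 3 proves the second, Theorem 2, and characterizes the noise distributions for which no logarithm occurs.

Several ingredients are classical. Lemma 1 adapts the computation, due to Schneider and Wieacker, that expresses the mean number of vertices of a Poisson zero cell as a volume product [13, Section 10.4]. We also use Clarkson–Shor sampling [2], double sampling [5], and the principle that few shallow cells yield small nets [11]. Direct sums of coupon collector problems are a standard source of lower bounds; see, for example, [7]. The main new step is to shrink each constraint by a random factor. After this smoothing, the Blaschke–Santaló inequality controls the shallow cells of every configuration, and the cost of the smoothing enters only through its logarithm.

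## 2 Rejection moments for consistent reconstruction: upper bounds

In this section the sampling distribution is arbitrary. In particular, $P_N$ may be unbounded.

### 2.1 Randomly shrunken slabs

Fix $m\ge2$ and $\gamma>1$. Set $h(t)=\max\{t,-t/m\}$, and let $V,V_1,V_2,\dots$ be independent with $\Pr[V\le v]=v^\gamma$ for $0\le v\le1$. Given deterministic vectors $\xi_1,\dots,\xi_n\in\mathbb R^d$ and numbers $b_1,\dots,b_n\ge0$, define

$$S(u)=\{j:\ h(\langle u,\xi_j\rangle)>b_jV_j\}. \tag{3}$$

Equivalently, $j\in S(u)$ when $\langle u,\xi_j\rangle\notin[-mb_jV_j,\,b_jV_j]$.

Assume for now that every $b_j=1$, and write $h_j(u)=h(\langle u,\xi_j\rangle)$. A *vertex* is a pair $(v,I)$ such that $\{\xi_i\}_{i\in I}$ is a basis of $\mathbb R^d$ and $h_i(v)=V_i$ for all $i\in I$. Its *level* is $|S(v)|$.

We use the Blaschke–Santaló inequality: if $K\subset\mathbb R^d$ is an origin-symmetric convex body with polar $K^\circ$, then $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le\pi^d/\Gamma(1+d/2)^2$. Since $d!\le2^d\,\Gamma(1+d/2)^2$, it gives

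$$d!\,\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le(2\pi)^d. \tag{4}$$

**Lemma 1** *If every $b_j=1$, then the expected number of vertices of level zero is at most $(e\pi\gamma m)^d$.*

*Proof* We may assume that the $\xi_j$ span $\mathbb R^d$, since otherwise there are no vertices. Put

$$H(v)=\sum_jh_j(v)^\gamma,\qquad K=\Big\{y:\sum_j|\langle y,\xi_j\rangle|^\gamma\le1\Big\}.$$

Each basis $I$ gives $2^d$ vertices, obtained by solving $\langle v,\xi_i\rangle\in\{V_i,-mV_i\}$ for $i\in I$. Their probability densities have disjoint supports, up to null sets. The sum of these densities is at most

$$|\det(\xi_i)_{i\in I}|\ \prod_{i\in I}\gamma\,h_i(v)^{\gamma-1}\,\mathbf 1\{h_i(v)\le1\}.$$

Given $(V_i)_{i\in I}$, such a vertex has level zero with probability

$$\prod_{j\notin I}(1-h_j(v)^\gamma)_+\le\exp\Big(-\sum_{j\notin I}h_j(v)^\gamma\Big)\le e^de^{-H(v)},$$

where the last step uses $h_i(v)\le1$ for $i\in I$.

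The zonotope $Z_v=\sum_jh_j(v)^{\gamma-1}[-\xi_j,\xi_j]$ has volume

$$\operatorname{vol}(Z_v)=2^d\sum_{|I|=d}|\det(\xi_i)_{i\in I}|\prod_{i\in I}h_i(v)^{\gamma-1}.$$

Hence the expectation in the lemma is at most

$$(e\gamma/2)^d\int_{\mathbb R^d}\operatorname{vol}(Z_v)\,e^{-H(v)}\,dv. \tag{5}$$

For $y\in K$, Hölder's inequality gives $\sum_jh_j(v)^{\gamma-1}|\langle y,\xi_j\rangle|\le H(v)^{1-1/\gamma}$. Therefore $Z_v\subset H(v)^{1-1/\gamma}K^\circ$. Also $\{H\le1\}\subset mK$, because $h(t)\ge|t|/m$. Since $H$ is positively homogeneous of degree $\gamma$,

$$\int_{\mathbb R^d} H^{d-d/\gamma}e^{-H}\,dv=\operatorname{vol}\{H\le1\}\,\frac d\gamma\int_0^\infty r^{d-1}e^{-r}\,dr\le d!\,m^d\operatorname{vol}(K).$$

So (5) is at most $(e\gamma m/2)^d\,d!\operatorname{vol}(K)\operatorname{vol}(K^\circ)$, and (4) finishes the proof. ∎

**Lemma 2** *Let the $\xi_j\in\mathbb R^d$ and $b_j\ge0$ be arbitrary. Let $M(k)$ be the number of distinct sets $S(u)$, $u\in\mathbb R^d$, of cardinality at most $k$. For every real $k\ge d$,*

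$$\mathbb E[M(k)]\le(100\,\gamma mk/d)^d.$$

*Proof* First suppose that every $b_j=1$ and that the $\xi_j$ span $\mathbb R^d$. Keep each index independently with probability $q=d/(k+d)$. A vertex of level at most $k$ becomes a level zero vertex of the retained family with probability at least

$$q^d(1-q)^k\ge\Big(\frac d{2ek}\Big)^d.$$

Lemma 1 applies to each retained family. Thus the expected number of vertices of level at most $k$ is at most $(2e^2\pi\gamma mk/d)^d$.

Almost surely, no vertex $(v,I)$ has $h_j(v)=V_j$ for an index $j\notin I$. Given $u$, let $T_j$ be the one among the intervals $(-\infty,-mV_j)$, $[-mV_j,V_j]$, $(V_j,\infty)$ that contains $\langle u,\xi_j\rangle$. The polyhedron

$$\{v:\langle v,\xi_j\rangle\in\overline{T_j}\ \text{ for all }j\}$$

is nonempty and contains no line. It therefore has an extreme point, which gives a vertex $(v,I)$ with $S(v)=S(u)\setminus I$. Each vertex arises in this way from at most $2^d$ sets $S(u)$. Since $4e^2\pi<100$, the bound follows.

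If the $\xi_j$ span a space of dimension $1\le r<d$, work in that space and note that $(100\gamma mk/r)^r$ increases with $r\le d$. The case $r=0$ is trivial. If all $b_j>0$, replace $\xi_j$ by $\xi_j/b_j$.

In general, replace $b_j$ by $b_j+1/l$, and call the resulting count $M_l(k)$. For each fixed $u$, the set $S(u)$ is unchanged once $l$ is large. Hence $M(k)\le\liminf_lM_l(k)$, and Fatou's lemma applies. ∎

### 2.2 Comparison with the measurements

We retain one side of each measurement at random. Let $\sigma$ be an independent uniform sign, and put $\xi=\sigma\varphi$ and $b=\delta+\sigma\epsilon\ge0$. If $\langle u,\xi\rangle>b$, then the measurement rejects $u$. Moreover,

$$\Pr[\langle u,\xi\rangle>b]=\rho(u)/2. \tag{6}$$

**Lemma 3** *Let $m=\Lambda_\rho(\eta)$ and $\gamma=2m^2$, and let $V$ be independent of $(\xi,b)$. For every $u$,*

$$\Pr[h(\langle u,\xi\rangle)>bV]\le2m^2(\rho(u)+\eta).$$

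*Proof* Put $G=\rho+\eta$. Any $\lambda\ge1$ is a product of $\lceil\ln\lambda/\ln(1+1/m)\rceil$ factors in $[1,1+1/m]$. Since $\ln m/\ln(1+1/m)\le(m-1)(m+1)<m^2$, iteration of (2) gives

$$G(\lambda u)\le m\lambda^{m^2}G(u).$$

As $\mathbb E[V^{-m^2}]=2$, it follows that $\mathbb E[G(u/V)]\le2mG(u)$. By (6), the probability in the lemma is at most

$$\tfrac12\mathbb E\Big[G\Big(\frac uV\Big)\Big]+\tfrac12\mathbb E\Big[G\Big(\frac{-u}{mV}\Big)\Big]\le mG(u)+mG(-u/m)\le(m+m^2)G(u).\qquad∎$$

### 2.3 Rejection moment bounds

**Theorem 1** *Let $d,N\ge1$. Let the distributions of $\varphi\in\mathbb R^d$ and $\epsilon\in[-\delta,\delta]$ be arbitrary, and put $\Lambda=\Lambda_\rho(d/N)$. Then*

$$\Pr[NR_N>y]\le e^{-y/10}\qquad\text{for all }y\ge2000\,d\ln\Lambda. \tag{7}$$

*Consequently, for every $p\ge1$,*

$$\mathbb E[R_N^p]^{1/p}\le\frac{2000\,d\ln\Lambda+10p}{N}. \tag{8}$$

*Proof* Set $m=\Lambda$ and $\gamma=2m^2$. Fix $y\ge2000\,d\ln m$ and put $L=24m^2y$. Let $\mathcal E_y$ be the event that some $u\in P_N$ has $y<N\rho(u)\le2y$.

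*Step 1.* We introduce a second sample. Take $2N$ independent copies $(\xi_n,b_n,V_n)$ of $(\xi,b,V)$, the first $N$ of which come from the given measurements. Let $J=\{N+1,\dots,2N\}$. Define $S(u)$ by (3) using all $2N$ triples, and set

$$A(u)=\{n\le2N:\langle u,\xi_n\rangle>b_n\}.$$

Since $h(t)\ge t$ and $V_n\le1$, we have $A(u)\subset S(u)$. Let $\mathcal E'$ be the event that some $u$ satisfies

$$A(u)\subset J,\qquad|A(u)|\ge y/4,\qquad|S(u)\cap J|\le L. \tag{9}$$

Fix a first sample for which $\mathcal E_y$ occurs, and fix a point $u$ witnessing it. Then $A(u)\subset J$. By (6), $|A(u)|$ is binomial with mean greater than $y/2$. Chebyshev's inequality shows that $|A(u)|<y/4$ has probability at most $8/y\le1/4$.

By Lemma 3, the mean of $|S(u)\cap J|$ is at most $2m^2(2y+d)\le L/4$. So the last condition in (9) also fails with probability at most $1/4$. Therefore

$$\Pr[\mathcal E_y]\le2\Pr[\mathcal E']. \tag{10}$$

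*Step 2.* Independently for each $n\le N$, exchange the triples $n$ and $n+N$ with probability $1/2$. This preserves their joint distribution. Condition on the triples before the exchange.

First consider the points $u$ with $|S(u)|\le4L$. There are $M(4L)$ possibilities for $S(u)$. On a fixed set $S$, the inequalities $\langle u,\xi_n\rangle>b_n$ cut out at most

$$\sum_{i\le d}\binom{|S|}{i}\le(4eL/d)^d$$

subsets. This is the usual bound for the number of cells in a hyperplane arrangement, applied after a small increase of the $b_n$ to remove ties. Because $A(u)\subset S(u)$, there are at most $M(4L)(4eL/d)^d$ possibilities for $A(u)$. Each one of size at least $y/4$ is moved into $J$ with probability at most $2^{-y/4}$.

Next consider a set $S(u)$ of size $k>4L$. For the last condition in (9) to hold after the exchange, its count outside $J$ must exceed its count inside $J$ by at least $k/2$. This difference is a sum of at most $k$ independent uniform signs. By Hoeffding's inequality, the probability is at most $e^{-k/8}$.

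Now take expectations, applying Lemma 2 conditionally on the pairs $(\xi_n,b_n)$. This gives

$$\Pr[\mathcal E']\le\Big(10^7m^7\frac{y^2}{d^2}\Big)^d2^{-y/4}+\sum_{k>4L}\Big(200\,m^3\frac kd\Big)^de^{-k/8}. \tag{11}$$

*Step 3.* For $m\ge2$ and $z\ge2000\ln m$, one has $10^7m^7z^2\le e^{z/25}$. Using this in (11) with $z=y/d$ and $z=k/d$, we obtain

$$\Pr[\mathcal E']\le e^{y/25}2^{-y/4}+\sum_{k>4L}e^{-k/16}\le2e^{-y/8}.$$

The same estimate holds with $2^iy$ in place of $y$. By (10),

$$\Pr[NR_N>y]\le\sum_{i\ge0}\Pr[\mathcal E_{2^iy}]\le4\sum_{i\ge0}e^{-2^iy/8}\le e^{-y/10}.$$

This is (7). Hence $NR_N$ is stochastically dominated by $2000\,d\ln\Lambda+10X$, with $X$ a standard exponential variable. Since $\Gamma(p+1)^{1/p}\le p$, we get (8). ∎

The theorem gives the following estimate for the coverage problem of [9], with no admissibility assumption.

**Corollary 1** *In the setting of Theorem 1, let $\rho_*(\lambda)=\inf_{\|u\|=\lambda}\rho(u)$. For every $\lambda>0$,*

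$$(1-\rho_*(\lambda))^N\le\Pr[W_N\ge\lambda]\le\Lambda^{200d}\,e^{-N\rho_*(\lambda)/10}.$$

*Proof* The set $P_N$ is closed and convex and contains $0$. So $W_N\ge\lambda$ exactly when $P_N$ contains a point of norm $\lambda$. The lower bound follows by considering one such point at a time.

This event also implies $R_N\ge\rho_*(\lambda)$. By (7), $\Pr[NR_N>y]\le\Lambda^{200d}e^{-y/10}$ for all real $y$. Let $y$ increase to $N\rho_*(\lambda)$. ∎

## 3 Rejection moments for consistent reconstruction: sharp rates

We now show that, for every noise distribution, the worst sampling distribution attains the bound in terms of the noise alone.

### 3.1 Amplitudes and directions

Let $\varphi=a\psi$, where $a>0$, $\psi\in\mathbb S^{d-1}$ and $\epsilon$ are independent. Fix the distributions of $a$ and $\epsilon$, and define

$$F(t)=\Pr[\,|at-\epsilon|>\delta\,],\qquad t\in\mathbb R.$$

The set $\{t:|at-\epsilon|\le\delta\}$ is a compact interval containing $0$. Thus $F(0)=0$, the function $F$ is nondecreasing as $t$ moves away from $0$ in either direction, and $F(t)\to1$ as $|t|\to\infty$. Since $\rho(u)=\mathbb E[F(\langle u,\psi\rangle)]$, averaging (2) gives

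$$\Lambda_\rho(\eta)\le\Lambda_F(\eta). \tag{12}$$

When $a=1$ we have $F=F_0$. For a completely arbitrary $\varphi$, the identity $\rho(u)=\mathbb E[F_0(\langle u,\varphi\rangle)]$ likewise gives $\Lambda_\rho\le\Lambda_{F_0}$. Hence the case $a=1$ of Theorem 2 below, together with Theorem 1, yields the formula in Section 1.3.

### 3.2 A coverage problem on a circle

For $\omega\in\mathbb R/\mathbb Z$, let

$$z(\omega)=2^{-1/2}(\cos2\pi\omega,\ \sin2\pi\omega,\ 1)\in\mathbb S^2.$$

A *circular measurement* is a measurement in $\mathbb R^3$ with amplitude $a$, noise $\epsilon$ and direction $z(\omega)$, where $\omega$ is uniform.

**Lemma 4** *Suppose that $m\ge512$, $\theta\in\{-1/m,\,1+1/m\}$ and $F(\theta t)>mF(t)$. Put $k=\lfloor\sqrt{m/2}\rfloor$. There exist $u_1,\dots,u_k\in\mathbb R^3$ and a number $\beta$ with*

$$\frac{F(\theta t)}{2\sqrt m}\le\beta\le\frac1k \tag{13}$$

*such that the following statements hold.*

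*(a) A circular measurement rejects each $u_i$ with probability at least $\beta$.*

*(b) Suppose that each of $N$ independent trials produces a circular measurement with probability $\tau$, and otherwise produces nothing. If $N\tau\beta\le\frac14\ln k$, then with probability at least $1/2$ some $u_i$ is never rejected.*

*Proof* Let $y_i(\omega)=\sin^2(\pi(\omega-i/k))$. Both $y_i$ and the constant function are linear combinations of the coordinates of $z$. We can therefore choose $u_i$ with

$$\langle u_i,z(\omega)\rangle=\begin{cases}t\,(1+2/m-y_i(\omega)),&\text{if }\theta=1+1/m,\\ t\,(y_i(\omega)-2/m),&\text{if }\theta=-1/m.\end{cases}$$

Let $J_i$ be the open arc of length $1/k$ centered at $i/k$. These arcs are disjoint. Outside $J_i$ we have $1\ge y_i\ge1/k^2\ge2/m$, and so

$$\omega\notin J_i\quad\Longrightarrow\quad\langle u_i,z(\omega)\rangle\text{ lies between }0\text{ and }t. \tag{14}$$

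On the concentric subarc of length $1/(2\sqrt m)$ we have $y_i\le1/m$, and hence $F(\langle u_i,z(\omega)\rangle)\ge F(\theta t)$.

Say that a circular measurement has *type $i$* if $\omega\in J_i$ and it rejects $u_i$. Let $\beta$ be the probability of type $i$, which does not depend on $i$. Then (13) and (a) hold.

For (b), let $Y$ count the types that never occur. Since $\tau\beta\le1/k\le1/16$,

$$\mathbb E[Y]=k(1-\tau\beta)^N\ge ke^{-2N\tau\beta}\ge\sqrt k\ge4.$$

Two given types are both absent with probability $(1-2\tau\beta)^N\le(1-\tau\beta)^{2N}$. Thus $\operatorname{Var}(Y)\le\mathbb E[Y]$, and $\Pr[Y=0]\le1/4$.

The probability that some trial produces a measurement with $|at-\epsilon|>\delta$ is at most

$$N\tau F(t)\le\frac{\ln k}{4\beta}\cdot\frac{F(\theta t)}m\le\frac{\ln k}{2\sqrt m}\le\frac14.$$

So, with probability at least $1/2$, some type $i$ is absent and every measurement accepts all values between $0$ and $t$. By (14), $u_i$ is then never rejected. ∎

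### 3.3 Sharp moment bounds for general noise

**Theorem 2** *Fix any distributions of $\epsilon\in[-\delta,\delta]$ and $a>0$. Let $N\ge d\ge4$ and $p\ge1$, and put*

$$r=\min\Big\{1,\ \frac{d\ln\Lambda_F(d/N)+p}{N}\Big\}.$$

*Then*

$$\frac r{148}\le\sup_\psi\ \mathbb E[R_N^p]^{1/p}\le2000\,r,$$

*where the supremum is over all distributions of $\psi$ on $\mathbb S^{d-1}$. If $\Pr[|\epsilon|=\delta]=0$, the supremum is unchanged when $\psi$ is required to have a bounded density, and hence to be admissible in the sense of (1).*

*Proof* The upper bound follows from Theorem 1, (12) and $R_N\le1$. Write $\Lambda=\Lambda_F(d/N)$, let $U$ denote the supremum, and let $e_1,\dots,e_d$ be the standard basis.

*Step 1.* We first obtain the dependence on $p$. Let $\psi=e_1$ with probability $\tau=\min\{1/2,p/N\}$, and let $\psi=e_d$ otherwise. The vector $e_1$ is never sampled with probability $(1-\tau)^N\ge4^{-p}$. In that case $\mathbb Re_1\subset P_N$, so $R_N\ge\tau$. Thus

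$$U\ge\min\{1/8,\ p/(4N)\}. \tag{15}$$

*Step 2.* Next we show that

$$U\ge\frac{d\ln\Lambda}{144N} \tag{16}$$

when $\Lambda\le512$. Give mass $1/N$ to each of $e_1,\dots,e_{d-1}$, and the remaining mass to $e_d$. The span of the unsampled basis vectors lies in $P_N$. Therefore

$$\mathbb E[R_N]\ge\frac{d-1}N\Big(1-\frac1N\Big)^N\ge\frac{3d}{16N},$$

which implies (16) in this case.

*Step 3.* We prove (16) when $\Lambda>512$. Put $m=\Lambda-1$. Condition (2) fails for this $m$, so there are $t$ and $\theta$ with

$$F(\theta t)>mF(t)+(m-1)d/N.$$

By the monotonicity of $F$, we may take $\theta\in\{-1/m,1+1/m\}$. Let $k$, $\beta$ and the $u_i$ be as in Lemma 4, and set $\tau=(\ln k)/(4N\beta)$. By (13) and $\ln k\le\sqrt m/2$,

$$\tau\le\frac{\sqrt m\,\ln k}{2(m-1)d}\le\frac1d.$$

Choose $B=\lfloor(d-1)/3\rfloor\ge d/6$ disjoint blocks of three coordinates among the first $d-1$. For each block, let $\psi$ be distributed as $z(\omega)$ in that block with probability $\tau$. Give the remaining mass to $e_d$.

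Call a block *good* if some $u_i$, placed in that block, is rejected by none of the $N$ measurements. By Lemma 4(b), each block is good with probability at least $1/2$. Form $u\in\mathbb R^d$ by placing a surviving $u_i$ in each good block and zeros elsewhere. Every measurement involves at most one block, so $u\in P_N$. By Lemma 4(a), each good block contributes at least $\tau\beta$ to $\rho(u)$. Hence

$$\mathbb E[R_N]\ge\frac{B\tau\beta}2\ge\frac{d\ln k}{48N}.$$

Since $k^3\ge2(k+1)^2>m$, we have $k^3\ge\Lambda$, and (16) follows. Together, (15) and (16) give $U\ge r/148$.

*Step 4.* Suppose that $\Pr[|\epsilon|=\delta]=0$, and fix a distribution of $\psi$. Replace each $\psi_n$ by a uniform point in the cap of radius $1/l$ around it. The new directions have a bounded density. Denote the corresponding objects by $\rho^{(l)}$, $P_N^{(l)}$ and $R_N^{(l)}$.

Almost surely, for all $u\in P_N$, $0<\lambda<1$ and $n\le N$,

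$$|\langle\lambda u,\varphi_n\rangle-\epsilon_n|\le\lambda\delta+(1-\lambda)|\epsilon_n|<\delta.$$

Thus $\lambda u\in P_N^{(l)}$ for large $l$. Rejection is an open condition, so Fatou's lemma gives

$$\liminf_{l\to\infty}\rho^{(l)}(\lambda u)\ge\rho(\lambda u)\qquad\text{and}\qquad\liminf_{\lambda\uparrow1}\rho(\lambda u)\ge\rho(u).$$

It follows that $\liminf_lR_N^{(l)}\ge R_N$ almost surely. A further application of Fatou's lemma gives $\liminf_l\mathbb E[(R_N^{(l)})^p]\ge\mathbb E[R_N^p]$. ∎

We can now say exactly when there is no logarithm. A single distribution of directions in $\mathbb R^3$ decides the question for all dimensions.

**Corollary 2** *Fix any distributions of $\epsilon\in[-\delta,\delta]$ and $a>0$. The following are equivalent.*

*(i) There is a constant $D$ such that $F(-2t)\le DF(t)$ for all $t\in\mathbb R$.*

*(ii) There is a constant $C$ such that $\mathbb E[R_N^p]^{1/p}\le C(d+p)/N$ for all $d,N,p\ge1$ and all distributions of $\psi$.*

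*(iii) For circular measurements in $\mathbb R^3$, $\sup_NN\,\mathbb E[R_N]<\infty$.*

*Proof* Assume (i). Then $D\ge1$ and $F(4t)\le D^2F(t)$. By monotonicity, $F(\theta t)\le D^2F(t)$ for $-2\le\theta\le4$. So $\Lambda_F(\eta)\le\max\{2,\lceil D^2\rceil\}$ for all $\eta$, and Theorem 1 gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails, and let $m\ge512$. If $F(\theta t)\le mF(t)$ held for all $t$ and both $\theta\in\{-1/m,1+1/m\}$, then

$$F(-2t)\le mF(2mt)\le m^{j+1}F(t)$$

for any integer $j$ with $(1+1/m)^j\ge2m$. This would give (i). Thus Lemma 4 applies for every $m\ge512$.

Take $\tau=1$ and $N=\lfloor(\ln k)/(4\beta)\rfloor$. Since $\beta\le1/k$, we have $N\ge(\ln k)/(8\beta)$. Lemma 4 gives $N\mathbb E[R_N]\ge N\beta/2\ge(\ln k)/16$. Letting $m\to\infty$ shows that (iii) fails. ∎

For $a=1$, condition (i) says that the two tails $\Pr[\epsilon<-\delta+t]$ and $\Pr[\epsilon>\delta-t]$, $t>0$, are comparable, and that each grows by at most a constant factor when $t$ is doubled.

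### 3.4 Examples

In Examples 1–3 we take $a=1$ and $d\ge4$, and we let $\eta=d/N$ be small. The *rate* means the order of $\sup_\psi\mathbb E[R_N]$. Constants in these three examples may depend on the noise, but not on $d$ or $N$.

**Example 1 (No logarithm)** For uniform noise, $F(t)=\min\{1,|t|/2\delta\}$ and $\Lambda_F=2$. More generally, Corollary 2 applies whenever $F(t)\asymp|t|^b$ for small $t\ne0$, with $b\ge0$. The rate is therefore $d/N$ for uniform, triangular and truncated Gaussian noise on $[-\delta,\delta]$, and for noise uniform on the two points $\pm\delta$.

**Example 2 (The full logarithm)** Suppose that the noise has density proportional to $\delta-y$ on $[-\delta,\delta]$. Then $F(t)\asymp t$ and $F(-t)\asymp t^2$ as $t\downarrow0$. Condition (2) at the point $-\sqrt\eta$, with $\theta=-1/m$, forces $m\gtrsim\eta^{-1/4}$. Since $\Lambda_F(\eta)\le2+1/\eta$, the rate is $(d/N)\ln(N/d)$.

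The same rate occurs for noise uniform on $[-\delta',\delta']$ with $0<\delta'<\delta$. Indeed, at $t=\delta-\delta'$ we have $F(t)=0$ and $F((1+1/m)t)\gtrsim1/m$, so (2) forces $m\gtrsim\eta^{-1/2}$. Thus any fixed overestimate of the level of uniform noise restores the logarithm.

**Example 3 (An iterated logarithm)** Let $\delta=1$, and let the density be proportional to $\exp(-1/(1-y^2))$. Then $F$ is even and $F(t)\asymp t^2e^{-1/(2|t|)}$ for $0<|t|\le2$. It suffices to check (2) for $\theta=1+1/m$, where

$$\frac{F(\theta t)}{F(t)}\asymp\exp\Big(\frac1{2(m+1)|t|}\Big),\qquad t\ne0.$$

Condition (2) is automatic if $F(\theta t)\le\eta$. Otherwise $1/|t|\lesssim\ln(1/\eta)$, and the ratio is bounded once $m\ge\ln(1/\eta)$. Hence $\Lambda_F(\eta)\lesssim\ln(1/\eta)$.

Conversely, choose $t$ with $F(t)=\eta$, so that $1/|t|\asymp\ln(1/\eta)$. If $m\le\sqrt{\ln(1/\eta)}$ and $\eta$ is small, then the ratio exceeds $2m$ and (2) fails. The rate is therefore $(d/N)\ln\ln(N/d)$.

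The last two examples show that the random amplitudes allowed in [9] can improve on the worst case for unit-norm sampling.

**Example 4 (Pareto amplitudes)** Let the noise be symmetric, and let $\Pr[a>y]=y^{-\kappa}$ for $y\ge1$, where $\kappa>0$. Then $F$ is even. For $\lambda\ge1$, the density of $\lambda a$ is at most $\lambda^\kappa$ times that of $a$, so $F(\lambda t)\le\lambda^\kappa F(t)$. Hence (2) holds whenever $m\ge\max\{3,\kappa\}$. Theorem 1 gives

$$\mathbb E[R_N^p]^{1/p}\le\frac{2000\,d\ln(\kappa+3)+10p}{N}$$

for every symmetric noise distribution on $[-\delta,\delta]$ and every distribution of directions.

**Example 5 (Gaussian sampling)** Let $\varphi$ be a centered Gaussian vector, let the noise in $[-\delta,\delta]$ be arbitrary, and let $N\ge d$. Then $\rho(u)=\mathbb E[F_0(s_ug)]$, where $g$ is standard normal and $s_u$ is the standard deviation of $\langle u,\varphi\rangle$. In particular, $\rho$ is even and nondecreasing along rays.

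Let $\lambda=1+1/m$ with $m\ge3$. On $[-\sqrt m,\sqrt m]$, the density of $\lambda g$ is at most $e$ times that of $g$. Also $\Pr[|\lambda g|>\sqrt m]\le e^{-m/4}$. Thus $\rho(\lambda u)\le e\rho(u)+e^{-m/4}$, and (2) holds with $\eta=d/N$ once $m\ge\max\{3,4\ln(N/d)\}$. By Theorem 1,

$$\mathbb E[R_N^p]^{1/p}\le\frac{2000\,d\ln\big(3+4\ln(N/d)\big)+10p}{N}.$$

So under Gaussian sampling, no bounded noise costs more than the iterated logarithm that appears for fixed margins in [10].
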